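# Context-free Expressions beyond Semilinear Languages

Claude

*Autonomous unpublished manuscript*

## — Full Trios with a Bounded Number of Auxiliary Symbols —

### Abstract

The number of auxiliary symbols needed in context-free expressions is studied. These symbols are distinct from the terminals, and only they may be iterated. Two of them suffice for every semilinear (finite-index) language, and Yokomori based an inference algorithm and a scheme of meta inference on this fact. We ask which other classes closed under rational transductions (full trios) admit such a bound.

For every k ≥ 2 we construct a context-free language that is not semilinear and whose full trio needs exactly k symbols. Hence the largest full trios expressible with 2, 3, … symbols form a strictly increasing chain above the semilinear languages.

None of these classes is the range of an effective enumerator. Given a grammar, it is Π₃-complete to decide whether a fixed number k ≥ 2 of symbols suffices for its full trio, and Σ₄-complete to decide whether some number does. A sufficient number cannot be identified in the limit, even when one is promised to exist.

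## 1. Introduction

An inference device that works by enumeration needs a generator of hypotheses. Yokomori [Yo86] took as hypotheses the context-free expressions of Gruska [Gr71], in which the star of regular expressions is replaced by the iteration of an auxiliary symbol. His general algorithm has to search through the number of auxiliary symbols as well as through the expressions. When this number is bounded, the generator becomes a single context-free grammar. It can then itself be an object of inference, which he calls meta inference.

The bound available to him is Gruska's theorem that two symbols suffice for all semilinear languages. Individual languages outside this class may also need few symbols: the Dyck languages need one. What distinguishes the semilinear languages is that the bound survives recoding, erasing of letters and restriction to regular sets. In other words, it holds throughout a full trio.

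It is natural to ask how far this extends. Is every full trio with a bound contained in the semilinear languages? Is a third symbol ever useful for such a class? Is there a largest such class that can be enumerated? We answer all three questions. Let SL be the class of semilinear languages, and let K_k be the largest full trio whose members have expressions with k auxiliary symbols.

1. SL ⊊ K₂ ⊊ K₃ ⊊ ⋯, and each of these classes is closed under substitution (Theorem 4.2).
2. For k ≥ 2, membership in K_k of the language of a given grammar is Π₃-complete. Membership in the union of these classes is Σ₄-complete (Theorem 5.1).
3. No effectively enumerable class lies between K₂ and this union (Theorem 5.2).
4. No procedure converges to a sufficient number of symbols on every grammar whose full trio has one (Theorem 5.3).

Thus the converse of Gruska's theorem for full trios fails, and it cannot be repaired by replacing the semilinear grammars with any other decidable family of grammars.

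All the results come from one construction. A word contains many interleaved trees, and checking any one of them proves that the word is in the language. A colouring theorem shows that, for any run of a given transducer on such a word with large enough parameters, some tree meets only a few states. This gives the upper bound. A counting argument shows that every grammar for the language must, on some word, follow one whole tree. This gives the lower bounds.

Section 2 fixes the notation, and Section 3 gives the construction. The bounds are proved in Section 4 and applied to meta inference in Section 5. Earlier work is discussed in Section 6.

## 2. Formal Framework

We write [n] for {1,…,n} and w^R for the reversal of w. The *auxiliary symbols* σ₁, σ₂, … are never used as terminals.

**Definition 2.1** ([Gr71], [Yo86])

*Context-free expressions* are built from φ, ε, terminals and auxiliary symbols by the operations E+F, EF and E^σ, where σ is auxiliary. The language |E| is defined as for regular expressions, with |φ| empty and with auxiliary symbols read as letters. The language |E^σ| consists of the σ-free words derivable from σ by the rules σ → w, w ∈ |E|.

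An occurrence of σ is *bound* by the nearest enclosing subexpression F^σ, and is *free* if there is none. An expression without free occurrences is *closed*. By Ω_k we denote the class of languages of closed expressions over σ₁,…,σ_k, with any finite terminal alphabet.

A symbol may be bound many times in one expression. If |E| contains only terminal words, then free occurrences can be replaced by φ, so closedness is no restriction. The hypotheses of Algorithm A₂ of [Yo86] denote, among terminal languages, exactly those in Ω₂.

An occurrence of a subexpression of E is called a *part*. A closed expression E has a grammar G_E whose nonterminals are its parts and whose initial symbol is E. The rules are as follows:

- a sum is rewritten to either summand, and a product to its two factors;
- a part F^σ is rewritten to F;
- an occurrence of an auxiliary symbol is rewritten to the part that binds it;
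- an occurrence of a terminal or of ε is rewritten to that word.

Structural induction, with free symbols read as terminals, gives L(G_E) = |E|. Conversely, every context-free grammar can be effectively converted to an expression [Gr71].

**Definition 2.2**

A context-free grammar is *semilinear* if no nonterminal A derives a string with two occurrences of A. SL is the class of languages of such grammars. They are also called finite-index or derivation-bounded languages.

A *rational transduction* τ is given by a nondeterministic finite transducer, each transition of which reads at most one letter and writes a word. For states p, p′, let τ_{pp′}(L) be the set of outputs of the runs from p to p′ with input in L. A *full trio* is a class of languages closed under rational transductions. These transductions are closed under composition and include intersection with a regular set [Be79].

**Definition 2.3**

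K_k is the class of languages L such that τ(L) ∈ Ω_k for every rational transduction τ. Further, K_∞ is the union of all K_k.

Thus K_k is the largest full trio contained in Ω_k.

**Lemma 2.1** ([GS68], [Gr71])

*SL is a full trio that contains the linear languages and is closed under union, product and substitution. Moreover SL ⊆ Ω₂, and hence SL ⊆ K₂.*

**Lemma 2.2**

*For k ≥ 2, the class K_k is closed under substitution.*

*Proof.* The class Ω_k is closed under substitution, since closed expressions can be put in place of terminals. Let L and all the languages s(a) be in K_k, and let τ be a rational transduction.

Let τ′ map each nonempty word a₁⋯a_n to all words (p₀,a₁,p₁)⋯(p_{n−1},a_n,p_n), where the p_i are states of τ, p₀ is initial and p_n is final. Then τ′(L) ∈ Ω_k. We obtain τ(s(L)) from τ′(L) by substituting τ_{pp′}(s(a)) ∈ Ω_k for each letter (p,a,p′), and adding the regular set τ({ε}) if ε ∈ L. □

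We also need one theorem of combinatorics, the existence of uniform hypergraphs with large girth and chromatic number.

**Lemma 2.3** ([EH66])

*For all m ≥ 2 and χ ≥ 1 there is a finite hypergraph, all of whose edges have m vertices, such that*

(i) *its bipartite vertex–edge incidence graph has no cycle of length at most 12, and*

(ii) *every colouring of its vertices with χ colours has a monochromatic edge.*

## 3. Constructing the Languages

**Definition 3.1**

A *stage* is a triple of integers (k,h,g) with k ≥ 2, h ≥ k² and g ≥ 1. For a set S of stages, the *row* (k,h) of S is the set {g : (k,h,g) ∈ S}.

With each recursively enumerable set S of stages we associate a context-free language L_S. The infinite rows of S will determine how many symbols its full trio needs.

### 3.1 Trees and Their Copies

Fix a stage (k,h,g). For a k-element set I ⊆ [h], an element i ∈ I and d ≥ 0, we define an ordered tree t(I,i,d) whose nodes have *types* in I.

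- The tree t(I,i,0) is a single node of type i.
- To form t(I,i,d+1), take a fixed tree with k leaves, indexed by I, in which every inner node has two children. Give all its nodes type i. Below the leaf with index i′, hang a chain of g+1 nodes of type i′. The last node of this chain is the root of a tree t(I,i′,d).

Put t_I = t(I, min I, g). Two properties will be used. If a node has two children, both have the type of that node. Every branch of t_I contains at least g nodes with two children.

Each node u has two *ends* u⁻ and u⁺, of the same type as u. The ends of a tree are ordered depth first: u⁻ comes first, then the ends in the subtrees of its children from left to right, then u⁺. We draw a *main arc* from u⁻ to u⁺ for each node u, and a *side arc* from each end to the next one.

The *boundary* of u is the path from u⁻ to u⁺ that alternates side arcs with the main arcs of the children of u. It has 1, 3 or 5 arcs. Every arc except the main arc of the root lies on a boundary.

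Let m be the total number of ends of all the trees t_I. Take the first hypergraph, in some effective listing, that satisfies Lemma 2.3 for m and χ = (g+h)^h. Let its vertex set be [n]. Divide the vertices of each edge among the trees t_I, and assign the vertices given to t_I to its ends in increasing order. A tree placed in this way is called a *copy*.

The pairs (v,i) ∈ [n]×[h] are called *sites*. An end of type i that is assigned the vertex v *occupies* the site (v,i). So each arc of a copy leads from a site to a site with a larger vertex. Arcs of different copies are regarded as different.

**Lemma 3.1**

*Suppose that a path of at most five arcs and one further arc have the same initial site and the same final site. Then all these arcs belong to one copy.*

*Proof.* The vertices along the path increase, so they are distinct. Replace each arc by the edge that carries its copy. This gives a closed walk of length at most 12 in the incidence graph, which passes each of these vertices once.

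By Lemma 2.3(i) the walk lies in a tree. It must therefore leave each of these vertices by the incidence through which it arrived. Hence all the arcs are carried by one edge. Different copies on one edge have disjoint vertex sets, so the arcs belong to one copy. □

### 3.2 Words

Let 𝒜 be the set of all arcs of all copies, in a fixed order. Give the arcs distinct binary names of equal length. A *transversal* is a subset of 𝒜 with exactly one arc from each copy.

Put q = |𝒜|²+1 and Λ = [q]^𝒜. For an arc e, let <_e be the lexicographic order on Λ, except that the coordinate e is compared in decreasing order.

An *item* is a pair (T,λ) of a transversal T and a point λ ∈ Λ. Given ℓ ≥ 2, an *assignment* x maps each item to a word of {0,1}^ℓ. Let z_e(x) be the name of e followed by all the words x(T,λ) with e ∈ T. Here the transversals come in a fixed order, and for each T the points λ come in the order <_e.

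We use the alphabet Σ = {0, 1, a, ā, b, b̄, c, r, †, ‡}. For two assignments x and y, each arc e has two *entries*:

| | opening entry | closing entry |
|---|---|---|
| main arc | a z_e(x) c | c z_e(y)^R ā |
| side arc | b z_e(x) c | c z_e(y)^R b̄ |

The opening entry of the main arc of a root is preceded by the letter r. For an item α, the displayed occurrences of x(α) are its *opening cells*, and those of y(α)^R are its *closing cells*.

The word s(v,i) of a site consists of four lists, each in the order of 𝒜:

1. the closing entries of the side arcs that end there;
2. the closing entries of the main arcs that end there;
3. the opening entries of the main arcs that begin there;
4. the opening entries of the side arcs that begin there.

The point between the second and third lists is the *centre* of the site. The *body* β(x,y) is the product, for v = 1,…,n, of the words

‡ s(v,1) † s(v,2) † ⋯ † s(v,h).

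Next we append a suffix that allows a grammar to recognize malformed words. For a fixed stage and a fixed ℓ, all bodies have the same length N, which is linear in ℓ. The set of bodies is defined by at most N+N² conditions of two kinds:

- the letter in a given position belongs to a given set;
- two given positions both carry the letter 1, or neither does.

A *test* is a sequence (Z₁,…,Z_N) of subsets of Σ. A word w *passes* it if |w| = N and the number of positions i with w_i ∈ Z_i is even. Each of the conditions is expressed by a test with at most two nonempty sets.

Fix a deterministic one-tape Turing machine that behaves as follows on a unary input (k,h,g,ℓ). It checks that ℓ ≥ 2 and waits until (k,h,g) is enumerated into S. It then computes the tests, and halts after an even number of steps with just the list of reversed tests on its tape. On all other inputs it does not halt. For each fixed stage in S, its running time can be taken polynomial in ℓ.

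Let C be the history of this computation, with every second configuration reversed, written over an alphabet Δ disjoint from Σ ∪ {#}. Put

w(x,y) = β(x,y) # C.

The words w(x,y), for all stages in S and all ℓ ≥ 2, are called *proper*. A proper word determines its stage, ℓ, x and y. Note that C does not depend on x or y. For a fixed stage, the length of w(x,y) is bounded by a polynomial in ℓ.

**Definition 3.2**

L_S consists of all words over Σ ∪ {#} ∪ Δ except the proper words w(x,y) with x ≠ y.

**Lemma 3.2**

*The set U of words that are not proper is a linear language. A grammar for U is computable from an index of S.*

*Proof.* A word lies in U if and only if at least one of the following holds.

(1) It is not of the form w#C, where w ∈ Σ* and C is a correctly formatted list of an odd number of configurations, the first initial and the last halting.

(2) Two neighbouring configurations in it are not related by a move of the machine.

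(3) Its last configuration contains the reversal of a test that the prefix w does not pass.

Condition (1) is regular. Each of (2) and (3) is checked by a nondeterministic pushdown automaton that pushes one factor and pops it against a later factor written in the opposite direction. Such one-turn automata accept linear languages. □

### 3.3 A Grammar

We allow languages as coefficients in the right sides of rules. Put

W = (Σ − {†,‡})\*,  J = W { b z c w c z^R b̄ : z ∈ {0,1}\*, w ∈ Σ\* } W.

Both are linear languages. Let D be the following grammar, with initial symbol Z:

Z → Σ\* r a Y ā Σ\* # Δ\*

X → W a Y ā W

Y → 0Y0 | 1Y1 | c J c | c J X J c | c J X J X J c.

**Lemma 3.3**

(i) *If D generates a proper word w(x,y), then x = y.*

(ii) *For every proper word w(x,x) and every copy of its stage, D has a derivation tree for w(x,x) whose X-nodes correspond to the non-root nodes of the copy, with the same nesting. The yield of the X-node for u extends from the centre of the site of u⁻ to the centre of the site of u⁺.*

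*Proof.* (i) Each occurrence of aYā or J in the derivation matches a complete opening entry with a complete closing entry. If these belong to the arcs e and f, then z_e(x) = z_f(y), and the names give e = f. Call such an arc *compared*.

Let e be a compared main arc, belonging to the node u of a copy. No word of W contains a separator. Hence the rule that ends the Y-derivation for e supplies a path of 1, 3 or 5 compared arcs, alternately side and main, between the two sites of e.

By Lemma 3.1 this path lies in the copy of e. In a copy, at most one side arc and at most one main arc leave each site. So the path is the boundary of u.

Because of the letter r, the rule for Z compares the main arc of a root. By induction, every arc of that copy is compared. Every transversal contains one of these arcs, so x and y agree on all items.

(ii) Follow the copy down from its root. At a node u, match the two entries of its main arc by aYā. Use J for the side arcs on the boundary of u, and X for the children of u.

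In the site of u⁻, the incoming side arc closes before the centre, and the main arc and then the outgoing side arc open after it. In the site of u⁺, the incoming side arc and then the main arc close before the centre, and the outgoing side arc opens after it. So the entries occur in the required order, and the factors W can be chosen to meet at the centres. □

It follows that L_S = U ∪ L(D). Thus L_S is context-free, and a grammar for it is computable from an index of S.

## 4. Counting Auxiliary Symbols

### 4.1 Upper Bound

The first lemma says that linear recursion costs no additional symbols, once two are available.

**Lemma 4.1**

*Let j ≥ 2, and let G be a grammar with coefficients in Ω_j. Let H be a set of at most j nonterminals. Suppose that whenever a right side has several occurrences of nonterminals, they are all occurrences of the same member of H. Then every nonterminal of G generates a language in Ω_j.*

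*Proof.* Represent the coefficients by closed expressions over σ₁,…,σ_j. Call a rule a *step* if it has the form A → E B E′, where B is a nonterminal outside H and E, E′ are coefficients. Call the other rules *final*. The right side of a final rule mentions either no nonterminal or just one member of H, possibly several times.

Let ρ be a regular expression whose letters are steps, and let F be an expression over σ₁,…,σ_j with fewer than j free symbols. Define ρ[F] by

- φ[F] = φ and ε[F] = F;
- (A → E B E′)[F] = E F E′;
- (ρ+ρ′)[F] = ρ[F] + ρ′[F];
- (ρρ′)[F] = ρ[ρ′[F]];
- ρ\*[F] = (F + ρ[σ])^σ, where σ ∈ {σ₁,…,σ_j} is not free in F.

By induction on ρ, every free symbol of ρ[F] is free in F. This justifies the fourth clause, and ρ[σ] in the fifth is defined because j ≥ 2. The same induction shows that ρ[F] denotes the union of the languages

|E₁ ⋯ E_t F E′_t ⋯ E′₁|

over all sequences of steps in ρ, where E_i and E′_i are the coefficients of the i-th step.

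For a nonterminal A and a final rule π, the sequences of steps that lead from A to the left side of π form a regular set. Let ρ(A,π) be a regular expression for it.

Give the members X of H distinct symbols σ_X among σ₁,…,σ_j. For H′ ⊆ H and X ∈ H − H′, define by downward induction on H′

F(X,H′) = ( ∑_π ρ(X,π)[F_π] )^{σ_X}.

Here F_π is the right side of π, in which the nonterminal X′, if there is one, is replaced by σ_{X′} when X′ ∈ H′ ∪ {X}, and by F(X′, H′ ∪ {X}) otherwise. In the first case F_π has at most one free symbol. In the second case σ_{X′} is not free in F_π. So F_π always has fewer than j free symbols.

We claim that F(X,H′) denotes the strings over the terminals and H′ that are derivable from X without rewriting a member of H′, each such member being written as its symbol. By induction, the sum denotes the strings obtained when, after the first rule, X is not rewritten either. The iteration then rewrites the remaining occurrences of X. This proves the claim.

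Thus F(X,∅) denotes the language of X. For A ∉ H, take ∑_π ρ(A,π)[F_π], with each X′ replaced by F(X′,∅). □

**Lemma 4.2**

*Let j ≥ 2. If every row (k,h) of S with k > j is finite, then L_S ∈ K_j.*

*Proof.* Let τ be given by a transducer with state set Q. Apply the usual triple construction to D. The resulting grammar has nonterminals Z_{pp′}, X_{pp′} and Y_{pp′}, which generate the images under τ_{pp′} of the languages of Z, X and Y. Its coefficients are transductions of those of D, so they lie in Ω₂ by Lemma 2.1.

For Q′ ⊆ Q with |Q′| ≤ j, restrict this grammar in two ways. Among the X-nonterminals, keep only the X_{pp} with p ∈ Q′. Among the rules with two X-nonterminals, keep only those in which the two are equal.

Let M(Q′) be the union of the languages now generated by the Z_{pp′} with p initial and p′ final. Then M(Q′) ⊆ τ(L_S), and M(Q′) ∈ Ω_j by Lemma 4.1.

Call a stage (k,h,g) *good* if

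(a) h > (k−1)|Q|, or (b) k ≤ j and g ≥ |Q|.

Consider an accepting run on a word w(x,x) of a good stage. At the centre of each site, choose one moment of the run and record the state. Colour each vertex v by the h-tuple of states recorded at (v,1),…,(v,h).

In both cases |Q| ≤ g+h. So some edge is monochromatic, say with colour (p₁,…,p_h). There is a k-element set I ⊆ [h] for which Q′ = {p_i : i ∈ I} has at most j elements. Indeed, in case (a) some state occurs k times in the tuple, and in case (b) any I will do.

Take the copy of t_I on this edge and the derivation tree of Lemma 3.3(ii). Cut the run along this tree, using the chosen moments at the centres. The X-node for a node of type i receives the label X_{pp} with p = p_i. Two siblings have the same type and so receive the same label. Hence the output of the run lies in M(Q′).

Only finitely many stages of S are not good. Such a stage satisfies k² ≤ h ≤ (k−1)|Q|, which leaves finitely many pairs (k,h). For each pair, either k > j and the row is finite, or g < |Q|.

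So the trees of these stages have bounded height. By Lemma 3.3(ii), their words w(x,x) have derivations in D with X-nodes nested at most d deep, for a fixed d. Let L′ ⊆ L_S be the set of all words with such a derivation. Indexing X and Y by the nesting depth shows that L′ is semilinear. We conclude that

τ(L_S) = τ(U ∪ L′) ∪ ⋃_{Q′} M(Q′).

This is a finite union of members of Ω_j, so it is in Ω_j. □

### 4.2 Every Grammar Follows a Copy

A grammar is called *binary* if its right sides have length at most two. Unit rules and ε-rules are allowed. A node of a derivation tree for a proper word *spans* an arc if its yield begins in the opening entry of the arc and ends in its closing entry.

We shall often use the fact that the yields of two nodes, as intervals of positions, are disjoint or nested.

**Lemma 4.3**

*Fix a stage of S. Let G be a binary grammar that, for every ℓ ≥ 2, generates all words w(x,x) of this stage and no word w(x,y) of this stage with x ≠ y. Then some derivation tree of G for some w(x,x) of this stage spans all the arcs of one copy.*

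*Proof.* Say that a derivation tree *checks* an item α if the yield of some node has its first letter in a cell of α and its last letter in a cell of α, one cell being opening and the other closing.

*Step 1. For large ℓ, some derivation tree for some w(x,x) checks every item.*

Let s be the number of cells, which does not depend on ℓ. Mark the first and the last letter of each cell. A *fork* is a node with two children, both of which have a marked letter in their yields. The *key nodes* are the root, the marked leaves, the forks and the children of forks. There are at most 8s of them.

The *profile* of a derivation tree lists its key nodes in preorder. For each one it gives the label, the number of key ancestors, and the first and last positions of the yield. Since the length of w(x,x) is polynomial in ℓ, so is the number of profiles.

A key node M that is neither a fork nor a leaf has a unique nearest key descendant M′. The subtree at M, with the subtree at M′ cut off, is called a *piece*. Every unmarked letter belongs to exactly one piece. In two trees with the same profile, corresponding pieces occupy the same positions and can be exchanged.

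A piece produces one factor to the left of the yield of M′ and one to its right. Neither contains a marked letter, so each lies inside one cell or meets no cell. Hence, if a piece meets both an opening and a closing cell of α, then its top node M shows that α is checked.

Choose a derivation tree for each w(x,x), and suppose that it leaves an item α(x) unchecked. We claim that x is determined by α(x), the profile, and the values of x on the other items.

Otherwise two different assignments x and x′ share these data. Let α be their common unchecked item. The words w(x,x) and w(x′,x′) differ only in the cells of α. They agree on the marked letters, because these are labels in the profile.

In the tree for x, replace every piece that meets a closing cell of α by the corresponding piece of the tree for x′. None of these pieces meets an opening cell of α. The result is a derivation tree for w(x,x′), contrary to the hypothesis.

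The claim implies that 2^ℓ is at most the number of items times the number of profiles. This is false for large ℓ.

*Step 2. A derivation tree that checks every item spans all the arcs of some copy.*

If not, there is a transversal T none of whose arcs is spanned. For e, f ∈ T, let Λ(e,f) be the set of λ such that (T,λ) is checked through its cell in the opening entry of e and its cell in the closing entry of f. These sets cover Λ. The set Λ(e,e) is empty, because e is not spanned.

Let e ≠ f, and let λ, λ′ be distinct members of Λ(e,f). The two checking nodes both begin in the earlier of the two entries and end in the later one. Their yields are therefore nested. So the cells for λ and λ′ occur in opposite orders in the two entries. Since closing entries are reversed, the orders <_e and <_f agree on λ and λ′.

But these orders disagree on any two points that differ only in the coordinate e. Deleting that coordinate is thus injective on Λ(e,f), and |Λ(e,f)| ≤ |Λ|/q. Summing over e and f gives

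|Λ| ≤ |𝒜|² |Λ| / q < |Λ|,

a contradiction. □

Given such a derivation tree and copy, choose a node N_e spanning each arc e of the copy. Write N_u for the node chosen for the main arc of u. If u′ is a child of u, then N_{u′} is a proper descendant of N_u, since its yield lies strictly inside that of N_u.

A node of the derivation tree has *type* (i,i′) if its yield begins in a site (v,i) and ends in a site (v′,i′) with v < v′. Other nodes have no type.

**Lemma 4.4**

*Let u be a node of the copy, of type i, and let u′ be a child of u, of type i′. Then every node on the path from N_u to N_{u′} has a type in {i,i′}².*

*Proof.* All sites on the boundary of u have second coordinate i or i′. Let M be a node on the path. Its first letter lies between the first letters of N_u and N_{u′}.

Suppose that this letter is in no site of the boundary. Then it lies strictly between the two sites of a boundary arc e that ends no later than the site of u′⁻. The yield of N_e begins before the yield of M and ends inside it, before the site of u′⁺. These yields are neither disjoint nor nested, which is impossible.

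By symmetry, the last letter of M also lies in a site of the boundary. The two sites have different vertices, because the yield of M contains that of N_{u′}. □

### 4.3 Lower Bounds

**Lemma 4.5**

*If S has an infinite row, then L_S is not semilinear.*

*Proof.* Say that A *reaches* B if B occurs in a string derived from A in zero or more steps. A grammar is semilinear if and only if no rule A → γ has two occurrences in γ of nonterminals that reach A. This condition is preserved when long rules are split by fresh nonterminals in the usual way. So, if L_S is semilinear, it has a binary semilinear grammar G.

Choose g in the infinite row, at least as large as the number of nonterminals of G, and apply Lemma 4.3 to this stage. If a node u of the copy has two children u′ and u″, then N_{u′} and N_{u″} are incomparable descendants of N_u. Their labels cannot both reach the label of N_u.

Walk down the copy, choosing at each such node a child whose label does not reach that of N_u. The nonempty set of nonterminals reached from the current label never grows, and it shrinks at least g times. This needs more than g nonterminals, a contradiction. □

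Let R_h be the regular set (‡ W (†W)^{h−1})\* # Δ\*.

**Lemma 4.6**

*If the row (k,h) of S is infinite, then L_S ∩ R_h ∉ Ω_{k−1}.*

*Proof.* Suppose that a closed expression E with at most k−1 symbols denotes L_S ∩ R_h. Call a part of the form F^σ a *binder*. Replacing E by E+φ, we may assume that E is not a binder.

Choose g in the row, at least as large as the number of parts of E. All proper words of the stage (k,h,g) lie in R_h, so Lemma 4.3 applies to G_E. Fix the resulting derivation tree and the resulting copy of a tree t_I.

First, two typed nodes with the same label have the same type. Let their types be (i₁,i₂) and (i₃,i₄). Replacing the yield of the first by the yield of the second gives a word of R_h. The left context has i₁−1 letters † after its last ‡, and the inserted factor has h−i₃ of them before its first ‡. The total must be h−1, so i₁ = i₃. Counting at the right end gives i₂ = i₄. We may thus speak of the type of a part, whenever it labels a typed node.

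An *exit* of a part F is the binder of an occurrence that is free in F. All free occurrences in F of one symbol have the same binder. Hence a binder has at most k−2 exits, and E has none.

Along a downward path in the derivation tree, the label moves either to an immediate subpart or from a symbol to its binder. So labels that start within F (which includes F itself) stay within F until an exit of F occurs.

Let u be the root of one of the subtrees t(I,i,d) of the copy. Say that a part F *confines* u if

- F is E, or F is a binder of type (i,i);
- F has no exit of type (i,i); and
- the label of N_u is within F.

*Claim. If F confines u and d ≥ 1, then some binder strictly within F confines the root of a subtree t(I,i′,d−1).*

A type other than (i,i) belongs to {i,i′}² for at most one i′ ≠ i. There are k−1 elements in I − {i}, and F has at most k−2 exits. So we can choose i′ ∈ I − {i} such that no exit of F has a type in {i,i′}².

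In t(I,i,d), go from u to the leaf with index i′ of the top tree, and then down its chain to the root u′ of t(I,i′,d−1). By Lemma 4.4, all nodes on the path from N_u to N_{u′} have types in {i,i′}². Their labels therefore stay within F.

The portion of this path that corresponds to the chain has at least g+1 nodes, all of type (i′,i′). Since E has at most g parts, the label cannot move to a subpart at every step. So some node M in this portion is labelled by a binder.

Let F′ be the outermost binder of type (i′,i′) that is within F and contains the label of M. Then F′ ≠ F, since F is either not a binder or has type (i,i).

An exit of F′ properly contains F′, and it is either within F or an exit of F. It cannot have type (i′,i′): in the first case by the choice of F′, and in the second by the choice of i′. Hence the labels from M to N_{u′} stay within F′, and F′ confines u′. This proves the claim.

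The expression E confines the root of t_I = t(I, min I, g). Applying the claim g times gives g+1 distinct parts of E, contrary to the choice of g. □

Lemmas 4.2, 4.5 and 4.6 together give the main theorem.

**Theorem 4.1**

*From an index of a recursively enumerable set S of stages one can compute a context-free grammar for L_S. This language has the following properties.*

(i) *For each j ≥ 2, L_S ∈ K_j if and only if every row (k,h) of S with k > j is finite.*

(ii) *If some row of S is infinite, then L_S is not semilinear.*

**Theorem 4.2**

*For every k ≥ 2 there is a context-free language L such that*

(i) *L is not semilinear,*

(ii) *every image of L under a rational transduction has an expression with k auxiliary symbols, and*

(iii) *the intersection of L with a suitable regular set has no expression with k−1 auxiliary symbols.*

*Consequently SL ⊊ K₂ ⊊ K₃ ⊊ ⋯ is a chain of full trios closed under substitution.*

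*Proof.* Take L = L_S with S = {(k,k²,g) : g ≥ 1}. Apply Theorem 4.1 and Lemma 4.6. The last assertion follows with Lemmas 2.1 and 2.2. □

## 5. Meta Inference

Over a fixed terminal alphabet, the expressions with k auxiliary symbols are generated by a context-free grammar with one nonterminal, as in Lemma 4.2 of [Yo86]. This enumerator serves for identification in the limit of every language in K_k. It also produces languages outside K_k. We now ask whether that can be avoided, and whether a suitable k can be found.

The *index set* of a class is the set of context-free grammars whose languages belong to it. Let V₀, V₁, … be a standard numbering of the recursively enumerable sets. We use two standard facts: the arithmetical hierarchy is strict, and {n : V_n is finite} is Σ₂-complete [Ro67].

**Theorem 5.1**

(i) *Every class 𝒞 with K₂ ⊆ 𝒞 ⊆ K_∞ has a Π₃-hard index set.*

(ii) *For each j ≥ 2, the index set of K_j is Π₃-complete.*

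(iii) *The index set of K_∞ is Σ₄-complete.*

*Proof.* (i) Let P be a Π₃ set. There is a computable function f such that n ∈ P if and only if V_{f(n,i)} is finite for every i. Put

S_n = {(k, k²+i, g+1) : k ≥ 2, i ≥ 0, g ∈ V_{f(n,i)}}.

If n ∈ P, all rows are finite, and L_{S_n} ∈ K₂ by Theorem 4.1. If n ∉ P, there is an infinite row for every k, and L_{S_n} ∉ K_∞.

(ii) The statement L(G) ∈ K_j says that for every τ there is a closed expression E with j symbols such that τ(L(G)) and |E| agree on every word. This is a Π₃ statement. Hardness follows from (i).

(iii) Quantifying existentially over j shows that the index set is Σ₄. Let P be a Σ₄ set. Write n ∈ P as ∃k P′(n,k), where P′ is Π₃. As Π₃ is closed under bounded quantification, we may assume that P′(n,k) implies P′(n,k+1).

Choose a computable f such that P′(n,k) holds if and only if V_{f(n,k,i)} is finite for every i. Put

S_n = {(k, k²+i, g+1) : k ≥ 2, i ≥ 0, g ∈ V_{f(n,k,i)}}.

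By Theorem 4.1, L_{S_n} ∈ K_∞ if and only if P′(n,k) holds for all large k, that is, if and only if n ∈ P. □

**Definition 5.1**

A class is *enumerable* if it consists exactly of the languages of some recursively enumerable set of closed expressions. These expressions may use any number of auxiliary symbols.

The class SL is enumerable. So is the full trio generated by any one context-free language.

**Theorem 5.2**

(i) *No class between K₂ and K_∞ is enumerable. In particular, for j ≥ 2 the full trio K_j is not generated by a single language.*

(ii) *For j ≥ 2, every enumerable full trio contained in Ω_j is properly contained in another one.*

*Proof.* (i) A grammar belongs to the index set of an enumerable class if and only if some enumerated expression agrees with it on all words. This is a Σ₂ condition, so the index set is not Π₃-hard. Apply Theorem 5.1(i).

(ii) Such a full trio 𝒞 is contained in K_j. By (i) it omits a language L of K₂. The union of 𝒞 with the full trio generated by L is a larger enumerable full trio contained in Ω_j. □

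The simplest task of meta inference is to choose among the enumerators with 2, 3, … symbols. Even this cannot be done in the limit, although the device is given a grammar instead of examples and is allowed to overestimate. A sequence of outputs *converges* to j if j is output at some time and no other value is output afterwards.

**Theorem 5.3**

*There is no algorithm whose outputs, on every context-free grammar G with L(G) ∈ K_∞, converge to a number j with L(G) ∈ K_j.*

*Proof.* Suppose that there is one. Then L(G) ∈ K_∞ if and only if both of the following hold:

- the outputs on G converge;
- for every j, either the outputs do not converge to j, or L(G) ∈ K_j.

Convergence, and convergence to j, are Σ₂ conditions. Membership in K_j is Π₃ uniformly in j. So the index set of K_∞ would be Π₃, contrary to Theorem 5.1(iii). □

## 6. Concluding Remarks

A bounded number of auxiliary symbols is compatible with closure under rational transductions well beyond the semilinear languages. Each additional symbol gives a larger class. Unlike the semilinear languages, however, the largest such classes have no effective syntax.

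The closest earlier result is Gruska's two-symbol theorem [Gr71], which appears as Lemma 4.1 in [Yo86]. I know of no earlier full trio outside the semilinear languages for which a bound was proved. Substitution-closed full trios between the semilinear and the context-free languages were obtained by other means in [Gre70] and [Bo85]. Gruska [Gr73] studied the nesting depth of iterations. That is a different measure, and it is already unbounded on the linear languages. For the modal μ-calculus, Berwanger, Grädel and Lenzi [BGL07] proved that the number of variables gives a strict hierarchy; see also [Bel09]. Those results concern single formulas, whereas the upper bound here has to hold for all transductions of a language.

Several ingredients are borrowed. Lemma 3.2 uses the method of invalid computations [Ha67], [BB74]. Lemma 4.1 combines the usual elimination of simultaneous fixed points with the reuse of two variables that is familiar from translating dynamic logic into the μ-calculus. Indexing the data by transversals follows the idea of the secret sharing scheme of [ISN87]. Step 1 of Lemma 4.3 is an interchange argument in the spirit of [ORW85]. The descent in Lemma 4.6 is modelled on the thief's strategy in the entanglement game used in [BGL07].

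Two questions are left open. The grammar D is highly ambiguous, and the upper bound depends on this. Can a language in K_∞ − SL be unambiguous? Also, the construction uses linear languages freely, so it says nothing about one symbol. Does K₁ contain a language that is not regular?
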